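# On the validity of the signed scaled graph stability test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed scaled graph (SSG) distinguishes phase lead from phase lag in nonlinear systems. Van den Eijnden et al. stated that separation of two SSGs gives finite-gain feedback stability for inputs outside an exceptional set, and expected this restriction to be removable. We remove it, with an explicit gain bound, when one system exhibits both lead and lag and is either linear or forgetful (a fading-memory property). The other system may be any causal finite-gain map. For two arbitrary causal finite-gain systems, we remove it under an additional graphical condition on *hidden points*. Some condition is needed: a two-channel linear time-invariant (LTI) loop passes the test but is unstable for a non-exceptional input. For Lipschitz forgetful plants whose SSG lies on one side of the real axis, the test is valid against every feedback system exactly when the plant has no hidden points. For a scalar LTI plant with integrable impulse response and possible feedthrough, it is valid exactly when the plant is a constant gain or the imaginary part of its frequency response changes sign over positive frequencies.

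## I. Introduction

The Nyquist diagram shows both the size and the direction of a system's phase shift. Scaled graphs (SGs) [2], [3] extend this picture to nonlinear systems, but retain only the size. To recover the direction, van den Eijnden, Chen, Scheres, Chaffey and Lanzon [1] introduced the signed scaled graph. Its sign comes from the Hilbert transform, which was used to define nonlinear phase in [4].

Their main result [1, Thm. 2] asserts that SSG separation implies finite-gain stability for inputs outside a set $\mathcal W$. This set is defined through closed-loop signals, so it cannot be read from the graphs. Its removal is left as future work in [1].

Subsequent nonlinear separation theorems cover extended signal spaces and unbounded systems [5], [6], but use unsigned graphs. Sign information has been developed for matrices and frequency-wise LTI analysis through Davis–Wielandt shells and rotated graphs [7], [8]. The closest of these works is [7], which includes a matrix version of the SSG. To our knowledge, the question raised in [1] has remained open. The difficulty is that the sign is discontinuous: nearly identical trajectories can produce points far apart on opposite sides of the real axis.

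This paper makes three contributions.

1. We prove stability for **all** inputs under the hypotheses of [1], provided one system is linear or forgetful and exhibits both signs of phase. For general systems, we prove it under an additional condition on hidden points (Theorem 1).
2. We show that [1, Thm. 2] is false as stated for vector-valued signals, even with $\mathcal W$ excluded (Example 1).
3. We prove a converse. If a Lipschitz forgetful plant has its SSG on one side of the real axis and has a hidden point, then some linear time-varying system passes the test with it and gives infinite closed-loop gain (Theorem 2). This applies to the first-order lead and lag filters that motivate [1].

We use several established techniques: the homotopy argument of [9], convexity through time shifts [10], destabilization by successive finite blocks [11], and the diagonalization of truncated Hilbert transforms [12].

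Section II gives the setting and the counterexample. Section III presents the stability theorem, and Section IV the converse. Section V concludes. The two theorems are proved in the Appendix.

**Notation.** $\mathcal L_2$ is the space of square-integrable $\mathbb R^n$-valued signals on $[0,\infty)$, extended by zero to $\mathbb R$. Its extended space is $\mathcal L_{2e}$, and $\|\cdot\|_T$ is the norm on $[0,T]$. Delay by $T$ is $S_T$, and $\tilde f(\omega)=\int f(t)e^{-j\omega t}dt$. The Hilbert transform $\hat f=\mathcal Hf$ has kernel $1/(\pi t)$ and Fourier multiplier $-j\operatorname{sgn}\omega$. It is a skew-adjoint isometry of $\mathcal L_2(\mathbb R)$ that commutes with shifts. A star denotes the conjugate or adjoint. For a square matrix, $\operatorname{Im}M=(M-M^*)/(2j)$.

## II. Preliminaries and motivation

### A. Signed scaled graphs

A *system* is a causal map $H:\mathcal L_2\to\mathcal L_2$ with $\|Hu\|\le\gamma\|u\|$ for some gain bound $\gamma>0$. It extends to $\mathcal L_{2e}$ by causality. For signals $u\ne0$ and $y$, put

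$$
a=\frac{\langle u,y\rangle}{\|u\|^2},\quad
b=\frac{\langle\hat u,y\rangle}{\|u\|^2},\quad
\rho=\frac{\|y\|}{\|u\|},\quad
\zeta(u,y)=a+j\sqrt{\rho^2-a^2}.
$$

The component of $y$ orthogonal to $u$ has length $\|u\|\operatorname{Im}\zeta$. Hence $|b|\le\operatorname{Im}\zeta$ and, for real $x$,

$$
|\zeta(u,y)-\zeta(u,y')|\le\frac{\|y-y'\|}{\|u\|},\qquad
|\zeta(u,y)-x|=\frac{\|y-xu\|}{\|u\|}. \tag{1}
$$

Also, $\zeta(y,u)=1/\zeta(u,y)^*$ when $y\ne0$.

The *signed point* of $(u,y)$ is $\zeta$ if $b>0$ and $\zeta^*$ if $b<0$. Both are signed points if $b=0$. As in [1], $\mathrm{SSG}(H)$ collects the signed points of the pairs $(u,Hu)$, and $\mathrm{SSG}^\dagger(H)$ collects the reciprocals of its nonzero points. The unsigned graph $\mathrm{SG}(H)$ always includes both $\zeta$ and $\zeta^*$. For an LTI system,

$$
\langle\hat u,Hu\rangle=-\frac1\pi\int_0^\infty\tilde u^*\operatorname{Im}H(j\omega)\,\tilde u\,d\omega. \tag{2}
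$$

Thus lag is drawn in the upper half-plane. The opposite convention conjugates all graphs and changes none of the results.

We consider the feedback loop

$$
u_1=w-\tau y_2,\qquad u_2=y_1=H_1u_1,\qquad y_2=H_2u_2,
$$

with gain bounds $\gamma_1,\gamma_2$, and write $N=-H_2$. The loop is *well-posed* if $I-\tau NH_1$ has a causal inverse on $\mathcal L_{2e}$. It is *stable* if, in addition, $w\in\mathcal L_2$ implies $u_1\in\mathcal L_2$. It is *finite-gain stable* if moreover $\|u_1\|\le c\|w\|$ for a constant $c$. Stability refers to $\tau=1$ unless stated otherwise.

**Definition 1 (SSG test).** The pair $(H_1,H_2)$ *passes the SSG test* if there is $r>0$ such that, for every $\tau\in(0,1]$, the loop is well-posed and

$$
\operatorname{dist}\big(\mathrm{SSG}^\dagger(H_1),\mathrm{SSG}(-\tau H_2)\big)\ge r. \tag{3}
$$

These are the hypotheses of [1, Thm. 2]. Condition (3) implies

$$
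|1-\tau z_1z_2|\ge\kappa
\quad\text{for all } z_1\in\operatorname{cl}\mathrm{SSG}(H_1),\ z_2\in\operatorname{cl}\mathrm{SSG}(N),\ \tau\in[0,1], \tag{4}
$$

with $\kappa=r/(r+\gamma_2)$. To see this, use $|z_2|\le\gamma_2$ if $|z_1|\le1/(r+\gamma_2)$, and multiply (3) by $|z_1|$ otherwise. Conversely, (4) with any $\kappa>0$ gives (3) with $r=\kappa/\gamma_1$.

**Remark 1.** Suppose $\mathrm{SSG}(H_1)$ and $\mathrm{SSG}(N)$ both lie in the closed upper half-plane. Then $\tau z_1z_2=1$ forces $z_1$ and $z_2$ to be real. By compactness, separation holds unless this equation has a real solution in the two closures.

### B. Motivating example

Membership of $w$ in the set $\mathcal W$ of [1] requires, among other conditions, that for some $\tau\in(0,1]$

$$
\langle u_1,u_2\rangle+\langle u_2,\tau y_2\rangle=0,\quad\text{that is,}\quad\langle w,y_1\rangle=0. \tag{5}
$$

The following loop joins two negative imaginary systems [13] that lose strictness at the same frequency.

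**Example 1 (An unstable loop that passes the test).** Let

$$
d=(s^2+4)(s^2+2s+4),\qquad q=s^2+s+4,\qquad p=d/q,
$$

$$
H_1=\begin{pmatrix}p&1\\1&q\end{pmatrix}^{-1},\qquad
N=-H_2=\begin{pmatrix}q&1\\1&p\end{pmatrix}^{-1}.
$$

The first Routh column of $d-c$ is $1,2,4,c/2,16-c$. Hence $d-1$ and $d-4$ are Hurwitz. Both systems are stable and strictly proper, so the loop is well-posed for every $\tau$.

*The test is passed.* We have

$$
\operatorname{Im}\big(H_1(j\omega)^{-1}\big)=\operatorname{diag}\left(\frac{\omega(4-\omega^2)^2}{|q(j\omega)|^2},\ \omega\right),
$$

which is positive definite for $\omega>0$, $\omega\ne2$. By (2), every nonzero input has $b>0$. So $\mathrm{SSG}(H_1)$ lies in the upper half-plane.

By (1) and Plancherel's theorem, a nonzero real point of its closure is an eigenvalue of $H_1(j\omega)$ for some finite $\omega\ge0$. Definiteness excludes $\omega\notin\{0,2\}$. At $\omega=2$, the only eigenvalue of $H_1^{-1}$ is $j$. At $\omega=0$, its eigenvalues are $3$ and $5$. The only possible nonzero real points are therefore $1/3$ and $1/5$. The same holds for $N$, by swapping channels. Remark 1 gives (3).

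*The loop is unstable.* The map $w\mapsto y_1$ is $T_\tau=(H_1^{-1}-\tau N)^{-1}$, and

$$
T_1=\frac1{d(d-4)}\begin{pmatrix}q(d-2)&-d\\-d&p(d-2)\end{pmatrix}.
$$

The first entry has simple poles at $\pm2j$. For $w(t)=(e^{-t},0)^\top$, the output $y_1$ is bounded and contains an undamped sinusoid. Hence $u_1\notin\mathcal L_2$.

*This input is not in $\mathcal W$.* At $s=1$ we have $H_1(1)^{-1}\succ4I$ and $0\prec N(1)\prec I/4$, so $T_\tau(1)\succ0$. Whenever $y_1$ is square-integrable or bounded,

$$
\langle w,y_1\rangle=\tfrac12[T_\tau(1)]_{11}>0.
$$

Thus (5) holds for no $\tau\in(0,1]$. ∎

## III. Stability for all inputs

### A. Hidden points

In Example 1, long bursts at frequency $2$ can make $b$ tend to zero while $\zeta$ tends to $j$. If $b=0$ were attained there, the SSG would also contain $-j$. It is not attained, and the graph misses this point.

**Definition 2 (Hidden points).** A point $h\notin\operatorname{cl}\mathrm{SSG}(H)$ is *hidden* if there are pairs $(u_k,Hu_k)$ with $b\to0$ whose signed points tend to $h^*$. The set of hidden points is $\mathrm{HG}(H)$.

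Hidden points are non-real and belong to $\operatorname{cl}\mathrm{SG}(H)$. We now identify systems that have none.

**Definition 3 (One-sided and two-sided systems).** Put

$$
\beta(H)=\min\Big\{\sup_{u\ne0}b(u,Hu),\ -\inf_{u\ne0}b(u,Hu)\Big\}.
$$

The system is *two-sided* if $\beta(H)>0$, that is, if it lags on some input and leads on another. It is *one-sided* if its SSG lies in the closed upper or the closed lower half-plane.

**Definition 4 (Forgetful systems).** A system is *forgetful* if, for all $u,v\in\mathcal L_2$,

$$
\|H(u+S_Tv)-Hu-S_THv\|\to0\qquad(T\to\infty).
$$

Stable LTI systems are forgetful. So are static Lipschitz nonlinearities that vanish at zero, as one sees by approximating $u$ with a compactly supported signal. Sums and cascades of Lipschitz forgetful systems are again forgetful.

By induction, a forgetful system satisfies

$$
\Big\|H\Big(\sum_{i=1}^mS_{T_i}v_i\Big)-\sum_{i=1}^mS_{T_i}Hv_i\Big\|<\varepsilon \tag{6}
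$$

for given $v_1,\dots,v_m$ and $\varepsilon>0$, whenever $T_1,\dots,T_m$ are chosen successively large enough.

**Lemma 1.** *For a forgetful system, the closure of the set of triples $(a,b,\rho^2)$ is convex.*

*Proof.* We use the shift argument of [10]. Apply (6) to $k$ copies of $u$ and $l$ copies of $v$. Shifts commute with $\mathcal H$ and tend weakly to zero, so all cross terms vanish in the limit. The limiting triple is the average of the triples of $u$ and $v$, with weights in the ratio $k\|u\|^2:l\|v\|^2$. These ratios are dense. ∎

The next lemma shows that a small value of $b$ can be reversed in sign with little change in $\zeta$.

**Lemma 2.** *Let $H$ be two-sided, with gain bound $\gamma$, and either linear or forgetful. Every signed point $z$ of a pair $(u,Hu)$ satisfies*

$$
\operatorname{dist}\big(z^*,\mathrm{SSG}(H)\big)\le4\gamma\sqrt{|b(u,Hu)|/\beta(H)}.
$$

*In particular, $\mathrm{HG}(H)=\emptyset$.*

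*Proof.* The case $b=0$ is immediate and the two signs are symmetric. So let $b>0$, in which case $z=\zeta(u,Hu)$. Fix $0<\beta'<\beta(H)$ and an input $v$ with $b(v,Hv)<-\beta'$. Put $z'=\zeta(v,Hv)$ and $t=\sqrt{b/\beta'}$. It suffices to bound the distance by $4\gamma t$. If $t>1/2$, the point $z'^*$ does this. Assume $t\le1/2$.

*Linear case.* Normalize $\|u\|=\|v\|=1$. For one of the two signals $f=u\pm tv$, the cross term in $\langle\hat f,Hf\rangle$ is nonpositive. For that signal, $\langle\hat f,Hf\rangle<b-t^2\beta'=0$.

Choose an orthogonal skew-adjoint operator $J$ on $\mathcal L_2$ such that $G=(\operatorname{Re}z)I+(\operatorname{Im}z)J$ maps $u$ to $Hu$. Such a $J$ is obtained by rotating successive pairs of a suitable orthonormal basis through a right angle. Then $\zeta(f,Gf)=z$ and $\|G\|\le\gamma$. By (1),

$$
|\zeta(f,Hf)-z|\le\frac{t\|(H-G)v\|}{1-t}\le4\gamma t.
$$

Since $\zeta(f,Hf)^*\in\mathrm{SSG}(H)$, the bound follows.

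*Forgetful case.* Mix the triples of $u$ and $v$, giving $v$ the weight $\lambda=b/(b+\beta')\le t^2$. The mixture has a negative second coordinate. By Lemma 1, its point $\zeta_\lambda$ satisfies $\zeta_\lambda^*\in\operatorname{cl}\mathrm{SSG}(H)$.

In $\mathbb C^2$ with its real inner product, $\zeta_\lambda$ is the point of the input $(\sqrt{1-\lambda},\sqrt\lambda)$ and output $(\sqrt{1-\lambda}\,z,\sqrt\lambda\,z')$. Replacing $z'$ by $z$ gives the point $z$. Hence (1) yields $|\zeta_\lambda-z|\le\sqrt\lambda\,|z'-z|\le2\gamma t$. ∎

### B. An interconnection result

**Theorem 1.** *Suppose $(H_1,H_2)$ passes the SSG test, and let $\kappa=r/(r+\gamma_2)$.*

*(a) The loop is finite-gain stable for all $w\in\mathcal L_2$ if*

$$
\tau h_1h_2^*\ne1\quad\text{for all }h_1\in\mathrm{HG}(H_1),\ h_2\in\mathrm{HG}(-H_2),\ \tau\in(0,1]. \tag{7}
$$

*(b) If one of the systems, $H_i$, is two-sided and either linear or forgetful, then (7) holds automatically. In that case, for all $w\in\mathcal L_2$,*

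$$
\|u_1\|\le\Big(\frac2\kappa+\frac{K_i}{\kappa^2}\Big)\|w\|,\qquad
K_1=\frac{16\gamma_1^3\gamma_2^2}{\beta(H_1)},\quad
K_2=\frac{16\gamma_1\gamma_2^2}{\beta(H_2)}. \tag{8}
$$

The proof is in Appendix A. In part (b), a linear $H_i$ may be time-varying, and the other system need not be continuous or time-invariant. Part (a) contains the unsigned theorem [1, Thm. 1] for finite-gain systems, because SG separation implies both (3) and (7). In Example 1, condition (7) fails at $h_1=h_2=-j$ and $\tau=1$.

**Remark 2.** Two-sidedness alone does not suffice in (b). Modify each system of Example 1 so that it acts as $\varepsilon s(s+1)^{-2}I$ on inputs that are essentially unbounded on every interval $[0,T]$. The modified systems are causal and two-sided. Their outputs are continuous in time, so $w$ determines their modes and the loop is well-posed. For small $\varepsilon>0$, (4) still holds for some $\kappa>0$, and the unstable response is unchanged.

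The next example shows that part (b) covers nonlinear loops for which the unsigned test fails.

**Example 2 (A lead filter with a nonlinear system).** Let $k\ge9$ and

$$
H_1=\frac s{s+1},\qquad H_2u=Gu+\delta\tanh u,\qquad G=\frac k{(s+1)^2},\qquad\delta=\frac1{4\sqrt{1+k}}.
$$

The loops are well-posed, since the instantaneous incremental loop gain is at most $\delta<1$. The system $H_2$ is forgetful.

It is also two-sided. For two disjoint rectangular pulses of heights $1$ and $2$, the quantity $\langle\hat u,\tanh u\rangle$ is a nonzero multiple of $\tanh2-2\tanh1$, and it changes sign when the heights are swapped. Compressing time preserves this contribution to $b$ and makes that of $G$ vanish.

For $\omega\ge0$,

$$
\operatorname{Re}G-\sqrt k\operatorname{Im}G=\frac{k(1-\omega^2+2\sqrt k\,\omega)}{(1+\omega^2)^2}\ge-\frac14,
$$

because the fraction is at least $-k/\omega^2$ and is negative only for $\omega>2\sqrt k$. All pairs of $H_2$ therefore satisfy $a+\sqrt k\,b\ge-1/2$. So the Lipschitz function $F(z)=\operatorname{Re}z+\sqrt k\max\{\operatorname{Im}z,0\}$ is at least $-1/2$ on $\mathrm{SSG}(\tau H_2)$. It equals $-1$ on $-\mathrm{SSG}^\dagger(H_1)\subset\{-1-jt:t\ge0\}$. This proves (3), and Theorem 1(b) gives stability for every input.

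The unsigned test fails. Indeed, $\operatorname{Re}G(j\sqrt3)+\delta=-k/8+\delta<-1$, so some $\mathrm{SG}(-\tau H_2)$ meets the line $\operatorname{Re}z=1$, which is $\operatorname{cl}\mathrm{SG}^\dagger(H_1)$. ∎

## IV. System characterizations

We call the SSG test *valid for $H_1$* if every system $H_2$ that passes the test with $H_1$ gives a finite-gain stable loop.

### A. Nonlinear systems

**Theorem 2.** *Let $H_1$ be Lipschitz on $\mathcal L_2$, forgetful, and either one-sided or two-sided. The following are equivalent:*

1. *The SSG test is valid for $H_1$.*
2. *Every linear, possibly time-varying, $H_2$ that passes the test with $H_1$ gives a finite-gain stable loop.*
3. *$\mathrm{HG}(H_1)=\emptyset$.*

Theorem 1(a) gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Two-sided systems satisfy statement 3 by Lemma 2. It remains to construct a destabilizing linear system from a hidden point of a one-sided plant. This is done in Appendix B.

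### B. Linear time-invariant systems

**Corollary 1.** *Let $H_1u=Du+g*u$, where $D$ is a real matrix and $g$ is real and integrable on $[0,\infty)$.*

*(a) If $n=1$, the SSG test is valid for $H_1$ if and only if $H_1$ is a constant gain or $\operatorname{Im}H_1(j\omega)$ takes both signs on $(0,\infty)$.*

*(b) For any $n$, suppose $\operatorname{Im}H_1(j\omega)$ is nonsingular for at least one $\omega>0$. The test is valid for $H_1$ if and only if both positive and negative eigenvalues occur among the matrices $\operatorname{Im}H_1(j\omega)$, $\omega>0$.*

*Proof.* A constant scalar gain has no hidden points. By Fourier uniqueness, every other scalar system satisfies the assumption of (b). So it suffices to prove (b).

If both signs occur, then (2), applied to long sinusoidal bursts, shows that $H_1$ is two-sided. Theorem 1(b) applies.

Otherwise, suppose $\operatorname{Im}H_1(j\omega)\preceq0$ for all $\omega>0$; the other sign is symmetric. This matrix is negative definite on an interval. The transform of a nonzero signal supported on $[0,\infty)$ cannot vanish on an interval. Hence $b>0$ for all nonzero inputs, and $H_1$ is one-sided.

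The real matrices $H_1(0)$ and $D$ have semidefinite, traceless imaginary parts, so they are symmetric. The Kramers–Kronig identity gives

$$
\operatorname{tr}(H_1(0)-D)=-\frac2\pi\int_0^\infty\operatorname{tr}\operatorname{Im}H_1(j\omega)\,\frac{d\omega}\omega>0.
$$

For integrable $g$, this identity follows from $\int_0^\infty\omega^{-1}\sin(\omega t)\,d\omega=\pi/2$ and dominated convergence. Thus $H_1(0)$ and $D$ have respective eigenvalues $d_0>d_\infty$.

Slow and fast signals along the corresponding eigenvectors give the limiting triples $(d_0,0,d_0^2)$ and $(d_\infty,0,d_\infty^2)$. By Lemma 1, their midpoint is also a limiting triple. Therefore

$$
\frac{d_0+d_\infty}2-j\,\frac{d_0-d_\infty}2\in\mathrm{HG}(H_1),
$$

and Theorem 2 applies. ∎

For instance, the test is valid for $1/(s+1)^3$ and $e^{-s}/(s+1)$. It is not valid for $1/(s+1)$, $1/(s+1)^2$ or $s/(s+1)$. For these plants, information about the other system is needed, as in Example 2.

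## V. Conclusions

SSG separation certifies finite-gain stability for all inputs unless hidden points of the two systems meet. This cannot happen if one system is two-sided and either linear or forgetful. For one-sided Lipschitz forgetful plants, any hidden point invalidates the test.

Theorem 2 does not cover plants for which $b$ never changes sign but vanishes at a non-real point. Theorem 1(a) still applies to them. We also leave open whether, for scalar plants, the destabilizing system can be taken nonlinear and forgetful instead of linear and time-varying.

## Appendix

### A. Proof of Theorem 1

We first bound trajectories that lie in $\mathcal L_2$. Fix $0\ne u\in\mathcal L_2$ and $\tau\in(0,1]$, and put

$$
y=H_1u,\qquad w=u-\tau Ny,\qquad\epsilon=\|w\|/\|u\|,\qquad\rho=\|y\|/\|u\|.
$$

We seek a uniform positive lower bound on $\epsilon$. We may assume $\epsilon<\kappa$, which forces $y\ne0$. Let $\zeta_1,b_1$ belong to $(u,y)$, and $\zeta_2,b_2$ to $(y,Ny)$. By (1),

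$$
|1-\tau\zeta_1^*\zeta_2|=\rho\,|\zeta(y,u)-\zeta(y,\tau Ny)|\le\epsilon.
$$

If $b_1b_2\le0$, then $(\zeta_1^*,\zeta_2)$ or $(\zeta_1,\zeta_2^*)$ is a pair of signed points, contradicting (4). Hence $b_1b_2>0$, and the signed points $z_1,z_2$ satisfy

$$
|1-\tau z_1^*z_2|=|1-\tau z_1z_2^*|\le\epsilon. \tag{9}
$$

Skew-adjointness gives $\langle\hat y,w\rangle=-(b_1+\tau\rho^2b_2)\|u\|^2$. Since $b_1$ and $b_2$ have the same sign, Cauchy–Schwarz yields

$$
|b_1|+\tau\rho^2|b_2|\le\rho\epsilon. \tag{10}
$$

*Part (a).* Suppose $\epsilon\to0$ along a sequence of choices of $(u,\tau)$. By (9), $\tau\rho\gamma_2\ge1-\epsilon$, so $\tau$ and $\rho$ stay away from zero. By (10), $b_1,b_2\to0$.

Pass to a subsequence on which $\tau,z_1,z_2$ converge, and use the same letters for the limits. Then $\tau z_1^*z_2=\tau z_1z_2^*=1$. By (4), $z_1^*\notin\operatorname{cl}\mathrm{SSG}(H_1)$ and $z_2^*\notin\operatorname{cl}\mathrm{SSG}(N)$. So the points $h_i=z_i^*$ are hidden and violate (7). Hence $\epsilon$ is bounded away from zero.

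*Part (b).* Lemma 2 gives (7). For $i=1$, combining (4), (9), Lemma 2 and (10) gives

$$
\kappa\le\epsilon+4\gamma_1\gamma_2\sqrt{|b_1|/\beta(H_1)}\le\epsilon+\sqrt{K_1\epsilon}.
$$

For $i=2$, applying Lemma 2 to $N$ gives in the same way

$$
\kappa\le\epsilon+4\tau\rho\gamma_2\sqrt{|b_2|/\beta(H_2)}\le\epsilon+\sqrt{K_2\epsilon}.
$$

Thus $(\kappa-\epsilon)^2\le K_i\epsilon$, and so $1/\epsilon\le2/\kappa+K_i/\kappa^2$.

*Homotopy.* In both parts we have a constant $c\ge1$ such that

$$
\|u\|\le c\|u-\tau NH_1u\|\qquad(u\in\mathcal L_2,\ \tau\in[0,1]).
$$

In part (b), $c$ is the constant in (8). Suppose the loop is stable at $\tau_0$, as it is at $\tau_0=0$. Its gain is then at most $c$. By causality, $\|u\|_T\le c\|u-\tau_0NH_1u\|_T$ for all $u\in\mathcal L_{2e}$. The solution at another value $\tau$ therefore satisfies

$$
\|u_1\|_T\le c\|w\|_T+c\gamma_1\gamma_2|\tau-\tau_0|\,\|u_1\|_T.
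$$

This gives stability whenever $|\tau-\tau_0|\le1/(2c\gamma_1\gamma_2)$. Finitely many such steps reach $\tau=1$, with gain at most $c$. ∎

### B. Proof of Theorem 2

Let $H_1$ be one-sided with a hidden point. Negating both $H_1$ and a linear $H_2$ changes neither $H_2H_1$ nor (4). We may therefore assume that $\mathrm{SSG}(H_1)$ lies in the upper half-plane. Then $H_1$ has a sequence of pairs with

$$
b\to0,\qquad\zeta\to z_0=\alpha+j\sigma,\qquad\sigma>0. \tag{11}
$$

Put $\Gamma=3/\sigma$ and $c=1/(1+\gamma_1\Gamma)$. We construct a bounded linear operator $N$ with the following properties:

- **(P1)** $N$ is a causal integral operator with a locally bounded kernel.
- **(P2)** $\langle\hat f,Nf\rangle>0$ for all $0\ne f\in\mathcal L_2$.
- **(P3)** $\|f-xNf\|\ge\frac c2\|f\|$ for all $f\in\mathcal L_2$ and all real $|x|\le\gamma_1$.
- **(P4)** $\inf_{u\ne0}\|u-NH_1u\|/\|u\|=0$.

These properties suffice. By (P1), $\|Nf\|_t^2\le C_T\int_0^t\|f\|_s^2\,ds$ for $t\le T$. Since $H_1$ is causal and Lipschitz, Picard iteration gives well-posedness for every $\tau$. By (P2), Remark 1 applies. By (P3) and (1), every $z_2\in\operatorname{cl}\mathrm{SSG}(N)$ satisfies $|1-xz_2|\ge c/2$ for real $|x|\le\gamma_1$. Hence $(H_1,-N)$ passes the test. By (P4), the loop is not finite-gain stable.

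**Step 1: a triangular matrix.** Let

$$
A=\begin{pmatrix}\alpha&\sigma\\\sigma&\alpha+2j\sigma\end{pmatrix}.
$$

Then $\operatorname{Im}A\succeq0$, $(A-z_0I)^2=0$ and $\|A-z_0I\|=2\sigma$. Consequently,

$$
\|(A-xI)^{-1}\|\le\frac1{|z_0-x|}+\frac{2\sigma}{|z_0-x|^2}\le\Gamma\qquad(\operatorname{Im}x\le0).
$$

For $\eta>0$ and an integer $m\ge1$, let $\Sigma$ be the $m\times m$ lower shift matrix, and define

$$
B=I_m\otimes A+\frac j\eta(I_m-\Sigma)\otimes I_2,\qquad Z=B^{-1}.
$$

For real $x$, the matrix $(B-xI)^{-1}$ is the $m$-step truncation of the causal discrete-time filter with symbol $\big(A-xI+j\eta^{-1}(1-\lambda)I\big)^{-1}$. This symbol is analytic and bounded by $\Gamma$ on $|\lambda|\le1$. Thus $\|(B-xI)^{-1}\|\le\Gamma$.

Since $\operatorname{Im}B\succeq0$ and $(I-xZ)^{-1}=I+x(B-xI)^{-1}$, we obtain

$$
\|Z\|\le\Gamma,\qquad\operatorname{Im}Z\preceq0,\qquad\|(I-xZ)^{-1}\|\le1/c\quad(x\in[-\gamma_1,\gamma_1]). \tag{12}
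$$

The matrix $Z$ is block lower triangular. Its diagonal blocks $(A+j\eta^{-1}I)^{-1}$ have norm at most $\eta$. Write $Z_<$ for $Z$ with those blocks removed.

Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and put

$$
e=m^{-1/2}\,\mathbf 1\otimes(1,0)^\top,\qquad e'=m^{-1/2}\,\mathbf 1\otimes(\alpha,\sigma)^\top.
$$

Then $\|Be-e'\|=1/(\eta\sqrt m)$, and so

$$
\|e-Ze'\|\le\Gamma/(\eta\sqrt m). \tag{13}
$$

**Step 2: signal spaces.** Regard the real signals $X=\mathcal L_2(\mathbb R)$ as a complex Hilbert space, with multiplication $jf:=-\hat f$ and inner product

$$
(f,g)=\frac1\pi\int_0^\infty\tilde f^*\tilde g\,d\omega=\langle f,g\rangle-j\langle\hat f,g\rangle.
$$

Define

$$
\nu(\omega)=\frac{\omega\tanh(\pi\omega)}{1+\omega^2},\qquad
\|f\|_\pm^2=\frac1\pi\int_0^\infty\nu^{\mp1}|\tilde f|^2\,d\omega.
$$

Then $\|f\|_-\le\|f\|\le\|f\|_+$ and $|(f,g)|\le\|f\|_-\|g\|_+$. The complex subspace $X_+=\{f:\|f\|_+<\infty\}$ is dense in $X$. On both spaces, shifts are unitary and tend weakly to zero.

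Because $\omega^2/\nu(\omega)$ is comparable to $(1+\omega)^3$, the space $X_+$ consists of the derivatives of functions in the Sobolev space $H^{3/2}$, with equivalent norms. Hence $\mathcal D=\{\psi':\psi\in C_c^\infty\}$ is dense in $X_+$. We also write $\|\cdot\|_+$ for the norm of an operator into $X_+$.

**Step 3: one causal block.** Fix $\delta\in(0,1)$, $t_0\ge0$, and a bounded linear operator $K$ on $\mathcal L_2$ such that $KS_Tf\to0$ for every $f$. We construct an input $u\ne0$ and a finite-rank operator

$$
R=\sum_ig_i\langle f_i,\cdot\rangle,\qquad f_i,g_i\in\mathcal D,
$$

whose kernel is causal and whose factors $f_i,g_i$ are supported in $(t_0,\infty)$. They will satisfy, for all $f$ and all real $|x|\le\gamma_1$,

$$
\|R\|\le\Gamma+\delta,\qquad\|f-xRf\|\ge(c-\gamma_1\delta)\|f\|,\qquad\langle\hat f,Rf\rangle\ge-\delta\|f\|_-^2, \tag{14}
$$

$$
\|u-RH_1u\|\le(1+\gamma_1)\delta\|u\|,\qquad\|KH_1u\|\le\delta\|u\|. \tag{15}
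$$

Let $\varepsilon=\delta/(5+2\Gamma)$. After division by the squared input norm, the complex Gram matrices of the pairs in (11) tend to

$$
\begin{pmatrix}1&\alpha\\\alpha&\alpha^2+\sigma^2\end{pmatrix}.
$$

By density and Gram–Schmidt, there are a pair $(u^0,y^0)$ of $H_1$ and signals $\phi_1,\phi_2\in X_+$, orthonormal in $X$, with

$$
\Big\|\frac{u^0}{\|u^0\|}-\phi_1\Big\|<\varepsilon,\qquad
\Big\|\frac{y^0}{\|u^0\|}-\alpha\phi_1-\sigma\phi_2\Big\|<\varepsilon.
$$

Put $C=1+\|\phi_1\|_++\|\phi_2\|_+$. Choose $\eta\le\delta/(2C^2)$, and then $m$ so that the bound in (13) is at most $\varepsilon$. For times $T_1<\dots<T_m$, define

$$
V:\mathbb C^{2m}\to X_+,\qquad V\xi=\sum_{i=1}^mS_{T_i}(\xi_{i1}\phi_1+\xi_{i2}\phi_2).
$$

Adjoints are taken in $X$. As the gaps between the times grow, $V^*V\to I$ and $\limsup\|V\|_+\le C-1$. For large gaps, $V_0=V(V^*V)^{-1/2}$ is therefore an isometry into $X$, with $\|V_0\|_+\le C$ and $\|V_0-V\|_+$ arbitrarily small.

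In the definition of $V$, replace the four real signals $\phi_1,j\phi_1,\phi_2,j\phi_2$ by approximations from $\mathcal D$. This gives a real-linear map $W$. Since $m$ is fixed, $\|W-V\|_+$ can be made arbitrarily small, uniformly in the times. Set

$$
R=WZ_<W^\top,\qquad R_0=V_0ZV_0^*,
$$

where $W^\top$ is the adjoint for the real inner products. With $\theta=\|W-V_0\|_+$,

$$
|\langle g,(R-R_0)f\rangle|\le\big(C^2\eta+(\Gamma+\eta)\theta(2C+\theta)\big)\|g\|_-\|f\|_-.
$$

Fix the approximations so that the coefficient is at most $\delta$ for all sufficiently large gaps. The operator $R_0$ is unitarily equivalent to $Z\oplus0$, so (12) now gives (14).

For large $T_1$ and large gaps, the $m$ groups of shifted approximations have disjoint, ordered supports beyond $t_0$. Since $Z_<$ is strictly block lower triangular, $R$ is causal.

Take $u=\sum_iS_{T_i}u^0$, choosing the times successively large. By (6) and asymptotic orthogonality of the shifts,

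$$
\Big\|\frac u{\sqrt m\,\|u^0\|}-V_0e\Big\|\le2\varepsilon,\qquad
\Big\|\frac{H_1u}{\sqrt m\,\|u^0\|}-V_0e'\Big\|\le2\varepsilon.
$$

Together with (13), these give

$$
\|u-R_0H_1u\|\le\frac{(3+2\Gamma)\varepsilon}{1-2\varepsilon}\|u\|\le\delta\|u\|.
$$

As $\|R-R_0\|\le\delta$, the first bound in (15) follows. The second follows, for sufficiently large times, from (6) and $KS_Ty^0\to0$.

**Step 4: making the sign strict.** We correct the last inequality in (14) by adding a small lag whose effect fades with time. For $\Lambda\ge1$, define the unitary change of time on $\mathcal L_2$

$$
(Uf)(t)=e^{t/(2\Lambda)}f\big(\Lambda(e^{t/\Lambda}-1)\big).
$$

This substitution turns the kernel $1/(\pi(t-s))$ into the convolution kernel $1/\big(2\pi\Lambda\sinh\frac{t-s}{2\Lambda}\big)$. For test functions, the substitution is justified by antisymmetrizing the double integral, which makes it absolutely convergent. The standard integral

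$$
\int_0^\infty\frac{\sin\omega t}{\sinh(t/(2\Lambda))}\,dt=\pi\Lambda\tanh(\pi\Lambda\omega)
$$

and density then give

$$
\langle\hat f,g\rangle=\langle\mathcal H_\Lambda Uf,Ug\rangle\qquad(f,g\in\mathcal L_2),
$$

where $\mathcal H_\Lambda$ has multiplier $-j\tanh(\pi\Lambda\omega)$.

Let $L=(s+1)^{-1}I$. Plancherel's theorem gives $\langle\mathcal H_\Lambda f,Lf\rangle\ge\|f\|_-^2$. Moreover,

$$
|\langle(\mathcal H_\Lambda-\mathcal H)f,Rf\rangle|\le\Big(\sum_i\|(\mathcal H_\Lambda-\mathcal H)g_i\|_+\|f_i\|_+\Big)\|f\|_-^2.
$$

By dominated convergence, the coefficient is at most $\delta$ for large $\Lambda$. Put $R'=U^{-1}RU$ and $L'=U^{-1}LU$. Using (14), we obtain

$$
\langle\hat f,(R'+3\delta L')f\rangle\ge\delta\|Uf\|_-^2>0\qquad(f\ne0). \tag{16}
$$

As $\Lambda\to\infty$, $U^{-1}f_i\to f_i$ and $U^{-1}g_i\to g_i$. So we may also require $\|R'-R\|\le\delta$.

The time change is increasing and satisfies $\Lambda(e^{t/\Lambda}-1)\ge t$. Hence $R'$ has a bounded causal kernel with compact support in $(t_0,\infty)^2$. The operator $L'$ has norm one and a causal kernel bounded by one.

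Finally, $L'S_Tf\to0$ for every $f\in\mathcal L_2$. Indeed, if $f$ has compact support, the support of $US_Tf$ has length tending to zero. Its $L^1$ norm therefore tends to zero, and Young's inequality applies. The general case follows by density.

**Step 5: assembling the blocks.** Let $\delta_0=\min\{1,c/(10\gamma_1)\}$ and $\delta_k=2^{-k}\delta_0$. For $k=1,2,\dots$, apply Steps 3 and 4 with

$$
\delta=\delta_k,\qquad K=\sum_{1\le l<k}(R'_l+3\delta_lL'_l),\qquad t_0=t_k,
$$

to obtain $R'_k$, $L'_k$ and an input $u^{(k)}$. Step 4 shows that this $K$ is admissible. Choose $t_k\ge k$ beyond the supports of all earlier $R'_l$. For $k\ge2$, also require that $H_1u^{(k-1)}$ have norm at most $\delta_{k-1}\|u^{(k-1)}\|$ on $[t_k,\infty)$. Define

$$
N=\sum_{k\ge1}R'_k+\sum_{k\ge1}3\delta_kL'_k.
$$

The $R'_k$ act on disjoint time intervals, so the first sum converges strongly and has norm at most $\Gamma+2$. The second sum converges in norm and has norm at most $3\delta_0$.

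Only finitely many of these intervals meet any bounded interval, which gives (P1). Summing (16) gives (P2). Applying (14) on each interval gives

$$
\|f-xNf\|\ge(c-2\gamma_1\delta_0-3\gamma_1\delta_0)\|f\|\ge\tfrac c2\|f\|,
$$

which is (P3).

For (P4), split $N$ into $R'_k$, all terms with index below $k$, the later $R'_l$, and the remaining lag terms. By (15) and the choice of $t_{k+1}$,

$$
\frac{\|u^{(k)}-NH_1u^{(k)}\|}{\|u^{(k)}\|}\le\big[(1+2\gamma_1)+1+(\Gamma+2)+6\gamma_1\big]\delta_k\to0.
$$

This proves (P4) and the theorem. ∎
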